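# Well-posedness and sharp stability of unrolled adversarial regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled adversarial regularization (UAR) learns a reconstruction operator from unpaired data by minimizing the expected data misfit plus a Wasserstein-1 penalty. Mukherjee, Carioni, Öktem and Schönlieb proved that minimizers exist in compact parametric families, and that they converge along subsequences when the measurement distribution converges in total variation. We prove uniqueness and quantitative stability for underdetermined linear problems, including the null-space component of the reconstruction. Suppose that the ground-truth images lie on a set of dimension $d$ and are identifiable from $k>d+1$ measurements. Then the loss has exactly one minimizer among all Borel maps, and its value at almost every measurement is the unique solution of a variational problem with an optimal regularizer. Uniqueness can fail when $k=d+1$. Under a restricted injectivity condition, we determine the exact modulus of stability with respect to excess loss and Wasserstein perturbations of both distributions, taken together. This modulus has a phase transition at $k=d+3$. For $k>\max\{2d,d+3\}$, the reconstruction is Hölder stable in $L^2$ with the optimal exponent $1/4$.

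## 1 Introduction

In a linear inverse problem, an image $x\in\mathbb R^n$ must be estimated from data
$$y=Ax+e\in\mathbb R^k,$$
where $e$ is noise. When $k<n$, the data carry no direct information about the component of $x$ in $\ker A$. Variational methods supply it through a regularizer, whereas end-to-end methods learn a map from $y$ to $x$.

The UAR method of [1] trains such a map together with a regularizer. Let $\mu$ be the distribution of the measurements and $\nu$ that of the ground-truth images. For a penalty $\lambda>0$, the map $G$ is trained to minimize
$$J(G\,|\,\mu,\nu)=\int|y-AG(y)|^2\,d\mu(y)+\lambda\,W_1(G_\#\mu,\nu).\tag{1}$$
Theorems 1 and 2 of [1] give existence and subsequential stability in a compact family of networks. They leave open whether the loss determines the reconstruction, and how far a nearly optimal network can be from an optimal one. The relation between $G(y)$ and the variational solution for an individual $y$ is also left open there.

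The difficulty lies in $\ker A$. There the fidelity term is constant, and only the Wasserstein-1 term acts, whose optimal plans are often not unique. We show that the dimension of the support of $\nu$ governs this degeneracy.

### 1.1 Related works

Adversarial regularizers were introduced in [2], and [3] surveys the area. The closest analysis of (1) is by Milne and Nachman [4], whose model corresponds to denoising, $A=I$. They prove uniqueness, identify the minimum with a transport cost of Huber type, and recover the solution pointwise from a Kantorovich potential. Our reduction in Section 2 extends theirs. Transport with the Huber cost is studied further in [5]. It is noted in [6] that a non-injective forward operator can destroy the twist condition on which uniqueness of transport maps usually rests.

Milne, Bilocq and Nachman [7] proved that the Wasserstein-1 optimal map is unique when the source has a density and the target lies on a $C^1$ submanifold of codimension at least two. They use the Lipschitz continuity of the directions of transport rays [8]. Our uniqueness proof follows this idea, and Lemma 3 is a version of that Lipschitz property for approximate rays.

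For the quadratic cost, Mérigot [10] improved the $W_1$-stability exponent $1/6$ of [9] to $1/4$, using the regularity estimates for convex functions in [11]. Ford [12] obtained sharp estimates for nearly optimal plans with both marginals perturbed. Lemma 2, and our use of Markov's inequality for the duality gap, are adapted from these works. Those arguments control the gradient of the transport cost. In our problem this gradient determines $AG$, but not the null-space component of $G$.

### 1.2 Specific contributions

Theorem 1 gives existence and uniqueness without a compact parametrization. It also identifies the end-to-end reconstruction with a variational solution, and gives convergence of whole sequences under weak convergence of both distributions. Theorem 2, the main result, bounds the error of the entire reconstruction, for approximate minimizers and for arbitrary perturbed distributions, including empirical ones. To our knowledge, no such estimate was known for (1) with non-injective $A$. Theorem 3 shows that the modulus and the dimension threshold are optimal for every such $A$ and every $\lambda$.

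## 2 The UAR problem as a transport problem

We assume that $A$ is onto, which can be arranged by projecting the data onto its range. All distributions are compactly supported. We write $M=\operatorname{supp}\nu$.

### 2.1 Background on optimal transport

Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. We use the following facts for a continuous cost on a product of compact sets [13, Chapter 1].

- The minimum over couplings is attained. It equals the maximum of the dual problem, which is attained by continuous potentials.
- For the distance cost, the dual problem is $W_1(\rho,\nu)=\sup\int R\,d(\rho-\nu)$, over 1-Lipschitz $R$.
- The infimum over maps $T$ with $T_\#\mu=\nu$ equals the minimum over couplings if $\mu$ has no atoms [14]. By Birkhoff's theorem, this also holds if $\mu$ and $\nu$ are each uniform on $N$ points.

The second fact gives the adversarial form $J(G)=\sup_R J_1(G,R)$ of the loss, where
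$$J_1(G,R)=\int\big(|y-AG(y)|^2+\lambda R(G(y))\big)\,d\mu-\lambda\int R\,d\nu .$$

### 2.2 The regularizer and the variational reconstruction

Let $P$ be the orthogonal projection onto $H=(\ker A)^\perp$, and put $P^\perp=I-P$ and $S=PM$. Throughout, $b=A^\dagger y\in H$ is the pseudo-inverse reconstruction. On $H$, define
$$Q=\tfrac2\lambda A^\top A,\qquad \Gamma=Q^{-1},\qquad q(v)=\tfrac12\langle Qv,v\rangle,$$
so that $|y-Ax|^2=\lambda q(b-Px)$. The anisotropic Huber function is
$$h(v)=\min_{w\in H}\big\{q(v-w)+|w|\big\}=\max_{p\in H,\ |p|\le1}\big\{\langle p,v\rangle-\tfrac12\langle\Gamma p,p\rangle\big\}.\tag{2}$$
It is convex and 1-Lipschitz. Set
$$V(\mu,\nu)=\lambda\min_{\pi\in\Pi(\mu,\nu)}\int h(b-Pm)\,d\pi(y,m).$$

Take an optimal dual potential $f_0$ on $\operatorname{supp}\mu$. For $\xi\in S$ and $b\in H$, define
$$u(\xi)=\max_{y\in\operatorname{supp}\mu}\{f_0(y)-h(A^\dagger y-\xi)\},\qquad f(b)=\min_{\xi\in S}\{h(b-\xi)+u(\xi)\}.$$
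Both functions are 1-Lipschitz. These replacements preserve dual feasibility and do not decrease the dual objective, so
$$V(\mu,\nu)=\lambda\int f(b)\,d\mu(y)-\lambda\int u(Pm)\,d\nu(m).\tag{3}$$

Our regularizer is
$$R^*(x)=\min_{m\in M}\{|x-m|+u(Pm)\}.\tag{4}$$
It is 1-Lipschitz and coercive, and it equals $u\circ P$ on $M$. Let $G^*$ be any Borel map with
$$G^*(y)\in\operatorname*{arg\,min}_{x\in\mathbb R^n}\ |y-Ax|^2+\lambda R^*(x)\qquad\text{for every }y.\tag{5}$$
For example, one may take the lexicographically smallest minimizer.

**Proposition 1.** Every Borel map $G$ satisfies $J(G|\mu,\nu)\ge V(\mu,\nu)$. If $\mu$ has no atoms, or if $\mu$ and $\nu$ are each uniform on $N$ points, then $\inf_GJ(G|\mu,\nu)=V(\mu,\nu)$.

## 3 Theoretical results

All proofs are in Appendix A. Fix $\Lambda\ge1$ and consider the following assumptions.

- **A1.** The measures $\mu$ and $\nu$ are supported in the balls of radius $\Lambda$ about the origin, and $\mu$ has a density bounded by $\Lambda$.
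- **A2.** For $\nu$-almost every $m$, no other point of $M$ has the measurement $Am$.
- **A3.** The set $AM$ has zero $(k-1)$-dimensional Hausdorff measure.

The density condition holds, for instance, when the noise is independent of the image and has a density bounded by $\Lambda$. For rates, we use quantitative forms of the last two assumptions.

- **A2⁺.** $|m-m'|\le\Lambda|Am-Am'|$ for all $m,m'\in M$.
- **A3⁺.** For some real $d\in(0,k-1)$ and every $\rho\in(0,1]$, the set $M$ can be covered by at most $\Lambda\rho^{-d}$ balls of radius $\rho$.

No smoothness of $M$ is required. If $M$ lies in a compact smooth manifold of dimension $d\ge1$, or in a finite union of $d$-dimensional subspaces, then both conditions hold with some $\Lambda$ for almost every $A$ once $k>2d$. This follows from Whitney's usual count of secant directions.

Fix a bound $B$. A *perturbation* is a triple $(\mu',\nu',G)$, where $\mu'$ and $\nu'$ are arbitrary probability measures on the balls in A1, and $G$ is a Borel map with $|G|\le B$. Its *size* is
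$$\eta=\big[J(G|\mu',\nu')-V(\mu',\nu')\big]+W_1(\mu,\mu')+W_1(\nu,\nu').\tag{6}$$
The bracket is the excess training loss. It accounts both for the limited expressivity of a network and for incomplete optimization. A uniform bound on $G$ is also assumed in [1].

Unless stated otherwise, constants $C$ depend only on $A,\lambda,\Lambda,B$ and the exponents in the statement.

### 3.1 Well-posedness and the variational solution

**Theorem 1.** Assume A1–A3.

1. For $\mu$-almost every $y$, problem (5) has exactly one solution.
2. Up to $\mu$-null sets, $G^*$ is the only minimizer of $J(\cdot|\mu,\nu)$ among Borel maps. Moreover,
$$J_1(G^*,R)\le J_1(G^*,R^*)\le J_1(G,R^*)$$
for every 1-Lipschitz $R$ and every integrable $G$.
3. If perturbations $(\mu_j,\nu_j,G_j)$ have sizes tending to zero, then $\|G_j-G^*\|_{L^2(\mu_j)}\to0$.

Thus the optimal end-to-end operator, although trained only through distributions, returns the global minimizer of the generally non-convex problem (5) for almost every individual measurement.

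### 3.2 Quantitative stability

Put $c=k-1-d>0$. For $0<\eta\le1$, define
$$\Omega(\eta)=\begin{cases}\eta^{1/2},&k>d+3,\\[2pt] \big(\eta\log(\mathrm e/\eta)\big)^{1/2},&k=d+3,\\[2pt] \eta^{\frac{k-1-d}{k+1-d}},&d+1<k<d+3.\end{cases}$$
Set $\Omega(0)=0$, and $\Omega(\eta)=1$ for $\eta>1$. Let
$$\alpha=\min\Big\{\frac12,\frac c{c+2}\Big\},\qquad\kappa_0=\max\Big\{2,\ 1+\frac{2d}c,\ \frac{2(k-2)}c\Big\}.$$

**Theorem 2 (Sharp stability).** Assume A1, A2⁺ and A3⁺, and let $\kappa>\kappa_0$. Every perturbation of size $\eta$ satisfies
$$\mu'\{|G-G^*|\ge r\}\le C\,\Omega(\eta/r^\kappa),\qquad 0<r\le1.\tag{7}$$
For every $\beta>\alpha\kappa_0$, it also satisfies $\int|G-G^*|^\beta\,d\mu'\le C\,\Omega(\eta)$. In particular, if $k>2d$, then
$$\|G-G^*\|_{L^2(\mu')}^2\le C\,\Omega(\eta).\tag{8}$$

In the setting of Theorem 2 of [1], this gives the following estimate.

**Corollary 1.** Assume the hypotheses of (8). Let $\{G_\phi\}$ be a family of Borel maps bounded by $B$, and let $\phi'$ minimize $J(G_\phi|\mu',\nu)$. Then
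$$\|G_{\phi'}-G^*\|^2_{L^2(\mu)}\le C\,\Omega\Big(\inf_\phi\|G_\phi-G^*\|_{L^1(\mu)}+\|\mu-\mu'\|_{TV}\Big).$$

For generic measurements, identifiability need not be assumed.

**Corollary 2.** Let $n\ge k$, and let $\nu$ satisfy A3⁺. For almost every $A\in\mathbb R^{k\times n}$, the conclusions of Theorem 1 hold for every $\lambda>0$ and every $\mu$ for which A1 holds. Moreover, $\|G-G^*\|_{L^2(\mu')}\le C\eta^{\alpha'}$, where $\alpha'>0$ depends only on $k$ and $d$. Here $C$ may also depend on $\nu$.

The density bound in A1 degenerates as the noise vanishes. That limit is covered by an elementary estimate.

**Proposition 2.** Assume A2⁺. Let $x\sim\nu$ and $y\sim\mu'$ satisfy $|x|\le\Lambda$ and $\mathbb E|y-Ax|^2\le\delta^2$. If $|G|\le B$ and $J(G|\mu',\nu)\le V(\mu',\nu)+\varepsilon$, then
$$\mathbb E|G(y)-x|^2\le C(\delta^2+\varepsilon).$$

### 3.3 Optimality of the estimates

**Theorem 3.** Let $n>k\ge2$, let $A$ be any surjective operator, and let $\lambda>0$. The following hold for suitable $\Lambda$ and $B$.

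1. For every $d\in(0,k-1)$, there is a fixed pair $(\mu,\nu)$ satisfying A1, A2⁺ and A3⁺ with this property. For every small $\varepsilon>0$, some $G$ with $|G|\le B$ satisfies
$$J(G|\mu,\nu)\le V(\mu,\nu)+\varepsilon,\qquad \mu\{|G-G^*|\ge1\}\ge\Omega(\varepsilon)/C.$$
2. There is a pair satisfying A1 and A2⁺, with $M$ the union of a point and a $(k-1)$-sphere, for which $J$ has infinitely many minimizers. There is also a pair satisfying A1 and A3⁺, but not A2, with infinitely many minimizers.
3. There is a pair satisfying A1 and A2⁺, with $M$ consisting of two points, with this property. There are measures $\mu'\ne\mu$, arbitrarily close to $\mu$ in $W_1$, and exact minimizers $G$ of $J(\cdot|\mu',\nu)$ such that
$$\|G-G^*\|^2_{L^2(\mu')}\ge W_1(\mu,\mu')^{1/2}/C.$$

By part 1, the dependence on $\eta$ in every estimate of Theorem 2 is optimal, including the logarithm. By part 3, when $k>d+3$ the exponent in (8) cannot be improved even for exact minimizers and perturbations of the measurement distribution alone.

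## 4 Conclusions and limitations

For identifiable images, the UAR loss determines the reconstruction once $k>d+1$. When $k>\max\{2d,d+3\}$ and A2⁺ holds, the reconstruction has the same stability exponent as nearly optimal quadratic transport, despite the null space and the degenerate penalty.

The results have several limitations.

- They use assumptions on $\mu$ and $\nu$ that the qualitative theorems of [1] do not need. They compare networks with the unrestricted minimizer and do not assert uniqueness within a fixed architecture.
- Problem (5) uses the squared fidelity of the training loss and the particular optimal regularizer (4). We do not show that adversarial training finds this regularizer.
- For $k\le d+3$, optimality is proved with respect to the excess loss. Exact minimizers may obey a better estimate.
- For $k\le2d$, Theorem 2 gives a Hölder estimate in $L^2$ through higher moments, which we do not claim to be optimal.
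- The examples in Theorem 3 do not model noise that is independent of the image.

## A Proofs of the theoretical results

Let $L$ and $\gamma$ be the largest and smallest eigenvalues of $Q$. By (2), $\nabla h$ is $L$-Lipschitz. The optimality conditions for the maximum in (2) show that each $v\in H$ has a unique representation
$$v=\Gamma p+sp,\qquad |p|\le1,\quad s\ge0,\quad s(1-|p|)=0.\tag{9}$$
In this representation, $p=\nabla h(v)$ and $h(v)=q(\Gamma p)+s$.

If $|Qv|\ge1$, then $|p|=1$, and $s$ solves $|(\Gamma+s)^{-1}v|=1$. The left side has strictly negative derivative in $s$. By the implicit function theorem, the restriction of $\nabla h$ to $\{|Qv|\ge1\}$ extends smoothly to a neighbourhood of that set.

### A.1 The duality gap: proof of Proposition 1

For $\xi\in S$ and $t\ge0$, define
$$g(b,\xi)=h(b-\xi)+u(\xi)-f(b)\ge0,\qquad S_t(b)=\{\xi\in S:g(b,\xi)\le t\}.$$
Define also
$$\Delta(y,x)=q(b-Px)+R^*(x)-f(b).$$
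For $m\in M$, write $b-Pm=\Gamma p+sp$ as in (9), and set
$$z(b,m)=m+sp=b-\Gamma p+P^\perp m.$$
This map is Lipschitz in $m$, and
$$|y-Az(b,m)|^2+\lambda|z(b,m)-m|=\lambda h(b-Pm).\tag{10}$$

**Lemma 1.** If $m$ attains the minimum in (4) at $x$, then
$$\Delta(y,x)\ge g(b,Pm)+\frac{|x-z(b,m)|^2}{C(1+|x|)}.$$
Moreover, $\min_x\Delta(y,x)=0$. The solutions of (5) are exactly the points $z(b,m)$ with $m\in M$ and $Pm\in S_0(b)$.

*Proof.* Put $a=x-m$ and $z=z(b,m)$. Then $b-Px=\Gamma p-(Pa-sp)$ and $Pa-sp=P(x-z)$. Expanding $q$ gives
$$\Delta(y,x)=g(b,Pm)+q(P(x-z))+|a|-\langle p,a\rangle.$$
For $a\neq0$,
$$|a|-\langle p,a\rangle\ge|a|-|Pa|\ge\frac{|P^\perp a|^2}{2|a|}.$$
Since $P^\perp a=P^\perp(x-z)$, the inequality follows. Conversely, (4) and (10) give $\Delta(y,z(b,m))\le g(b,Pm)$ for every $m\in M$. Together these prove the remaining claims. ∎

**Proof of Proposition 1.** If $G$ is not integrable, then $J(G)=\infty$. Otherwise, (3) gives
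$$J(G|\mu,\nu)\ge J_1(G,R^*)=V(\mu,\nu)+\lambda\int\Delta(y,G(y))\,d\mu\ge V(\mu,\nu).\tag{11}$$
If $T_\#\mu=\nu$, define $G_T(y)=z(b,T(y))$. Coupling $G_T(y)$ with $T(y)$ and using (10), we obtain
$$J(G_T|\mu,\nu)\le\lambda\int h(b-PT(y))\,d\mu,\qquad P^\perp G_T=P^\perp T.\tag{12}$$
The last fact in Section 2.1 completes the proof. ∎

### A.2 Measurements with two nearly optimal targets

Let $\mathcal B\subset H$ be the closed ball of radius $\Lambda\|A^\dagger\|$ about the origin. Under A1, the law of $b$ is supported in $\mathcal B$ and has a bounded density. We write $\operatorname{vol}$ for Lebesgue measure on $H$.

A *$t$-pair at $b\in\mathcal B$* is a pair $\xi,\xi'\in S_t(b)$. We write
$$b-\xi=\Gamma p+sp,\qquad b-\xi'=\Gamma p'+s'p'$$
as in (9), and order the pair so that $s\le s'$. Then $s'\le C$, and
$$\xi-\xi'=(s'-s)p'+(\Gamma+s)(p'-p)=(s'-s)p+O(|p-p'|).\tag{13}$$
Consequently, there is a constant $c_0\in(0,1/(2\Lambda)]$ such that $|\xi-\xi'|\ge r>0$ and $|p-p'|\le c_0r$ imply
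$$s'-s\ge r/2,\qquad |p'|=1,\qquad\text{and}\quad \langle Q(\xi-\xi'),p\rangle\ge0\ \text{ if }|p|=1.\tag{14}$$

We first treat pairs whose slopes $p$ and $p'$ are well separated.

**Lemma 2.** For $t,\theta>0$, the points of $\mathcal B$ carrying a $t$-pair with $|p-p'|\ge\theta$ form a set of volume at most $Ct/\theta^2$.

*Proof.* We may assume $\theta\le2$ and $t\le\theta^2$. The function $W(b)=L|b|^2/2-f(b)$ is the maximum of the convex functions $L|b|^2/2-h(b-\xi)-u(\xi)$. Hence $W$ is convex, and $\xi\in S_t(b)$ implies
$$W(b+v)\ge W(b)-t+\langle Lb-p,v\rangle\qquad\text{for all }v\in H.$$
Fix an orthonormal basis of $H$. Some signed basis vector $e$ has $\langle p'-p,e\rangle\ge\theta/\sqrt k$. With $\sigma=3\sqrt k\,t/\theta\le C$, we get
$$W(b+\sigma e)+W(b-\sigma e)-2W(b)\ge\sigma\theta/\sqrt k-2t=t.$$
This second difference is nonnegative everywhere. For a Lipschitz function of one variable, the integral of the second difference over an interval telescopes, and is at most $2\sigma^2$ times the Lipschitz constant. Since $W$ is $C$-Lipschitz on the bounded region involved, the integral over a cube containing $\mathcal B$ is at most $C\sigma^2$. Markov's inequality gives the bound $C\sigma^2/t\le Ct/\theta^2$. ∎

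When the slopes are close, $\xi'$ lies behind $\xi$ on almost the same ray. The next lemma shows that the location of $\xi$ then nearly determines the ray.

**Lemma 3.** Let $0<r\le2\Lambda$, $0<\theta\le c_0r$ and $0\le t\le\theta^2/r$. Let $U\subset H$ be a ball of radius $\theta$. Consider all $t$-pairs, at all points of $\mathcal B$, such that
$$\xi\in U,\qquad|\xi-\xi'|\ge r,\qquad|p-p'|\le\theta.$$
Their slopes $p$ and $p'$ all lie within $C\theta/r$ of one unit vector. Their base points $b$ lie within $C\theta/r$ of one segment of length $C$, and hence in a set of volume at most $C(\theta/r)^{k-1}$.

*Proof.* Extend $u$ to $H$ by $u(\zeta)=\min_{\xi\in S}\{|\zeta-\xi|+u(\xi)\}$. We claim that each of the pairs satisfies
$$|u(\zeta)-u(\xi)-\langle p,\zeta-\xi\rangle|\le C\theta^2/r\qquad\text{for all }\zeta\in U.\tag{15}$$

Since $h$ is 1-Lipschitz, $u(\zeta)\ge f(b)-h(b-\zeta)$. Using $\xi\in S_t(b)$, we deduce
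$$u(\zeta)\ge u(\xi)-t+\langle p,\zeta-\xi\rangle-\tfrac L2|\zeta-\xi|^2.$$
This is the lower bound in (15).

For the upper bound, let $\ell=s'-s\ge r/2$ and $\xi_0=\xi'+\ell p'$. By (13), $|\xi-\xi_0|\le C\theta$. Since $b-\xi_0=\Gamma p'+sp'$ and $|p'|=1$, we have $h(b-\xi')=h(b-\xi_0)+\ell$. Now $\xi'\in S_t(b)$ and the convexity of $h$ give
$$u(\xi')+\ell\le u(\xi)+t+h(b-\xi)-h(b-\xi_0)\le u(\xi)+t+\langle p,\xi_0-\xi\rangle.$$
Also,
$$|\zeta-\xi'|\le\frac{\ell^2+|\zeta-\xi'|^2}{2\ell}=\ell+\langle p',\zeta-\xi_0\rangle+\frac{|\zeta-\xi_0|^2}{2\ell}.$$
Inserting both bounds into $u(\zeta)\le u(\xi')+|\zeta-\xi'|$ yields
$$u(\zeta)\le u(\xi)+\langle p,\zeta-\xi\rangle+t+\langle p'-p,\zeta-\xi_0\rangle+|\zeta-\xi_0|^2/r.$$
This proves (15).

Two affine functions that differ by at most $C\theta^2/r$ on $U$ have slopes within $C\theta/r$ of each other. Since $|p-p'|\le\theta\le C\theta/r$ and $|p'|=1$, the claim about slopes follows. The claim about base points follows from $b=\xi+\Gamma p+sp$. ∎

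Define $\omega(\tau)$ for $0<\tau\le1$ to be $\tau$ if $c>2$, $\tau\log(\mathrm e/\tau)$ if $c=2$, and $\tau^{c/2}$ if $c<2$. Set $\omega(\tau)=1$ for $\tau>1$. Direct computation gives
$$\Omega(\tau\,\omega(\tau))\asymp\omega(\tau)\qquad(0<\tau\le1).\tag{16}$$

**Lemma 4.** Assume A3⁺ and let $\kappa>\kappa_0$. For $t>0$ and $0<r\le1$,
$$\operatorname{vol}\{b\in\mathcal B:\operatorname{diam}S_t(b)\ge r\}\le C\omega(t/r^\kappa).$$

*Proof.* The claim is trivial for $t>r^\kappa$. For $\tau\le1$, we have $\sum_{j\ge0}\omega(2^{-j\kappa}\tau)\le C\omega(\tau)$. It therefore suffices to prove the same bound, for $r\le2\Lambda$ and $t\le r^\kappa$, for the set $F$ of points carrying a $t$-pair with
$$r\le|\xi-\xi'|\le2r.$$
Put $\theta_j=2^j\sqrt{rt}$. If $\theta_0>c_0r$, then $t/r^\kappa\ge1/C$, and there is nothing to prove. Otherwise, let $j_*$ be the largest index with $\theta_{j_*}\le c_0r$. We sort the pairs by the size of $|p-p'|$.

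*Step 1: the two extreme ranges.* By Lemma 2, pairs with $|p-p'|>\theta_{j_*}$ contribute at most $Ct/r^2$. For pairs with $|p-p'|\le\theta_0$, cover $S$ by $C\theta_0^{-d}$ balls of radius $\theta_0$. By Lemma 3, these pairs contribute at most a constant times
$$\theta_0^{-d}(\theta_0/r)^{k-1}=t\,\theta_0^{c-2}r^{2-k}=\big(t/r^{1+2d/c}\big)^{c/2}.\tag{17}$$

*Step 2: a direction that separates the two targets.* Fix $\theta=\theta_j$ with $1\le j\le j_*$, and put $\varphi=\theta/r\le1$. Let $U$ be a closed ball of radius $c_1\theta$, where $c_1\le1$ is chosen in Step 3. Let $E$ be the set of points carrying a $t$-pair with
$$\xi\in U,\qquad r\le|\xi-\xi'|\le2r,\qquad\theta/2<|p-p'|\le\theta.$$
Call such a pair *type I* if $|p|=1$, and *type II* otherwise.

Put $K=2L/\gamma$, and fix a finite $\frac12$-net of the ball of radius $K+1$ in $H$. Given a pair, let $e=(p-p')/|p-p'|$. Choose a net point $w$ within $\frac12$ of $e+Kp$ for type I, and within $\frac12$ of $e$ for type II. Define
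$$\chi(\sigma)=h(b+\sigma w-\xi')-h(b+\sigma w-\xi).$$
Since $\langle p'-p,p\rangle\le0$ when $|p|=1$, both types satisfy
$$\chi'(0)=\langle p'-p,w\rangle\le-\tfrac12|p-p'|\le-\theta/4.$$

For type II, we use the bound $|\chi'(\sigma)-\chi'(0)|\le C\sigma$, which holds because $\nabla h$ is Lipschitz.

For type I, a better bound holds. By (9), (14) and the choice of $K$,
$$\langle Q(b-\xi),p\rangle\ge1,\qquad\langle Q(\xi-\xi'),p\rangle\ge0,\qquad\langle Qw,p\rangle\ge K\gamma-\tfrac32L\ge0.$$
Hence the parallelogram $b-\xi+[0,1](\xi-\xi')+[0,1]w$ lies in a fixed bounded part of $\{|Qv|\ge1\}$. There, $\nabla h$ agrees with a smooth function with bounded second derivatives. Therefore
$$|\chi'(\sigma)-\chi'(0)|\le C|\xi-\xi'|\sigma\le Cr\sigma\qquad(0\le\sigma\le1).$$

Set $\sigma_*=c_2\varphi$ for type I and $\sigma_*=c_2\theta$ for type II, where $c_2>0$ is a small constant. In both cases,
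$$\chi(\sigma)-\chi(0)\le-\sigma\theta/8\qquad(0\le\sigma\le\sigma_*).\tag{18}$$

*Step 3: disjoint translates.* Suppose that $\tilde b=b+\sigma w$ also belongs to $E$, with $0\le\sigma\le\sigma_*$. Then there is $\tilde\xi\in U\cap S_t(\tilde b)$. Comparing $\tilde\xi$ with $\xi'\in S_t(b)$ at both base points gives
$$\big[h(\tilde b-\xi')-h(\tilde b-\tilde\xi)\big]-\big[h(b-\xi')-h(b-\tilde\xi)\big]\ge-2t.$$
Replacing $\tilde\xi$ by $\xi$ changes the left side by at most $2Lc_1\theta\sigma|w|$. Choose $c_1$ so that this is at most $\sigma\theta/16$. Then $\chi(\sigma)-\chi(0)\ge-2t-\sigma\theta/16$, and (18) forces $\sigma\le32t/\theta$.

Fix a type and a net point $w$. Let $E'\subset E$ consist of the points carrying a pair of that type for which $w$ is a permitted choice. This set is a countable union of compact sets. We have shown that the translates
$$E'+33i(t/\theta)w,\qquad i\in\mathbb Z,\quad0\le i\le\sigma_*\theta/(33t),$$
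are pairwise disjoint. There are at least $\sigma_*\theta/(33t)$ of them, and they lie in the $C\sigma_*$-neighbourhood of $E'$.

For type I, Lemma 3 bounds the volume of this neighbourhood by $C\varphi^{k-1}$. Thus $\operatorname{vol}E'\le Ct\varphi^{k-2}/\theta$.

For type II, $s=0$, so $b$ is within $C\theta$ of $\xi_U+\Gamma p'$, where $\xi_U$ is the centre of $U$. By Lemma 3, the unit vector $p'$ lies in a fixed spherical cap of radius $C\varphi$. Since $\theta\le C\varphi$, the neighbourhood has volume at most $C\theta\varphi^{k-1}$. Thus $\operatorname{vol}E'\le Ct\varphi^{k-1}/\theta$.

Summing over types and net points gives $\operatorname{vol}E\le Ct\varphi^{k-2}/\theta$. Since $C\theta^{-d}$ balls $U$ cover $S$, level $j$ contributes at most $Ct\,\theta_j^{c-2}r^{2-k}$.

*Step 4: summation.* Lemma 2 also bounds the contribution of level $j\ge1$ by $Ct/\theta_j^2$. Altogether,
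$$\operatorname{vol}F\le C\Big[\frac t{r^2}+\Big(\frac t{r^{1+2d/c}}\Big)^{c/2}+\sum_{j=1}^{j_*}t\min\{\theta_j^{c-2}r^{2-k},\theta_j^{-2}\}\Big].$$
The first two terms are at most $C\omega(t/r^\kappa)$. For the sum, there are three cases.

- If $c<2$, it is bounded by a decreasing geometric series, and hence by a constant times (17).
- If $c>2$, split it at $\theta=r^{(k-2)/c}$. The two geometric series total at most $Ct\,r^{-2(k-2)/c}\le Ct/r^\kappa$.
- If $c=2$, it is at most $Ct\,r^{-\kappa_0}\big(1+\log(r^\kappa/t)+|\log r|\big)$. Since $\kappa>\kappa_0$, this is at most $C\omega(t/r^\kappa)$. ∎

### A.3 Well-posedness: proof of Theorem 1

**Part 1.** Letting $t\to0$ in Lemma 2 shows that, for almost every $b\in\mathcal B$, all $0$-pairs have $p=p'$.

Fix $r\in(0,1]$. By A3, the set $S=A^\dagger(AM)$ can be covered by balls of radii $\theta_i\le c_0r$ with $\sum_i\theta_i^{k-1}$ arbitrarily small. By Lemma 3, the points carrying a $0$-pair with $p=p'$ and $|\xi-\xi'|\ge r$ form a null set. Letting $r\to0$ along a sequence, we see that $S_0(b)$ is a singleton for almost every $b\in\mathcal B$.

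Let $\pi$ be an optimal coupling for $V(\mu,\nu)$. By (3), $Pm\in S_0(b)$ for $\pi$-almost every $(y,m)$. By A2, $m$ is almost surely the only point of $M$ with projection $Pm$. Hence, for $\mu$-almost every $y$, exactly one point $T(y)\in M$ satisfies $PT(y)\in S_0(b)$, and $\pi=(\mathrm{id},T)_\#\mu$. By Lemma 1, the only solution of (5) is $z(b,T(y))$.

**Part 2.** We have $G^*=G_T$ almost everywhere, so (11) and (12) give $J(G^*)=V(\mu,\nu)$. By (11), every minimizer has $\Delta(y,G(y))=0$ almost everywhere, and therefore equals $G^*$. The saddle inequalities follow from (11) and from $J_1(G^*,R)\le J(G^*)$.

**Part 3.** Take a perturbation of size $\eta$. Testing its Wasserstein term with $R^*$ gives
$$J(G|\mu',\nu')\ge\lambda\int\Delta(y,G(y))\,d\mu'+\lambda\int f(b)\,d\mu'-\lambda\int R^*\,d\nu'.$$
Since $f$ and $R^*$ are Lipschitz, (3) shows that the last two terms together differ from $V(\mu,\nu)$ by at most $C\eta$. Since $h$ is Lipschitz, gluing couplings gives $|V(\mu,\nu)-V(\mu',\nu')|\le C\eta$. Thus
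$$\int\Delta(y,G(y))\,d\mu'\le C\eta.$$

By Lemma 1, there is a constant $B'\ge B$ that bounds $G^*$ on the ball of radius $\Lambda$. Define
$$X_t(y)=\{x:|x|\le B',\ \Delta(y,x)\le t\}.$$
Couple $y\sim\mu$ and $y'\sim\mu'$ optimally for $W_1$. The function $\Delta$ is Lipschitz in $y$, uniformly on bounded sets, and $\Delta(y',G^*(y'))=0$. Therefore
$$\mathbb E\,\Delta(y,G(y'))+\mathbb E\,\Delta(y,G^*(y'))\le C\eta.$$
By Markov's inequality, both $G(y')$ and $G^*(y')$ belong to $X_t(y)$ outside an event of probability $C\eta/t$. Hence, for all $r,t>0$,
$$\mu'\{|G-G^*|\ge r\}\le\mu\{\operatorname{diam}X_t(y)\ge r\}+C\eta/t.\tag{19}$$

By part 1, for $\mu$-almost every $y$ the compact sets $X_t(y)$ decrease to a point as $t\downarrow0$, so their diameters tend to zero. In (19), let first $\eta\to0$ and then $t\to0$. This gives $\mu_j\{|G_j-G^*|\ge r\}\to0$ for every $r>0$. Uniform boundedness gives convergence in $L^2$. ∎

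### A.4 Stability: proofs of Theorem 2, its corollaries and Proposition 2

**Proof of Theorem 2.** Lemma 1, the Lipschitz continuity of $z(b,\cdot)$ and A2⁺ give
$$\operatorname{diam}X_t(y)\le C\sqrt t+C\operatorname{diam}S_t(b).$$
If $C\sqrt t\le r/2$, then Lemma 4 and A1 yield
$$\mu\{\operatorname{diam}X_t(y)\ge r\}\le C\omega(t/r^\kappa).$$
Otherwise $t/r^\kappa$ is bounded below, and the same estimate is trivial.

Suppose $0<\eta\le r^\kappa$. In (19), take $t=r^\kappa\tau$, where $\tau\omega(\tau)=\eta/r^\kappa$. Both terms are then at most $C\omega(\tau)$, and (16) proves (7). The case $\eta>r^\kappa$ is trivial, and the case $\eta=0$ follows by letting $t\to0$.

For the moment bound, choose $\kappa>\kappa_0$ with $\alpha\kappa<\beta$. We have $\Omega(\eta/r^\kappa)\le r^{-\alpha\kappa}\Omega(\eta)$ for $r\le1$. Integrate (7) against $\beta r^{\beta-1}dr$, using the bound at $r=1$ on the remaining bounded range of $r$.

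Finally, $k>2d$ means $d<c+1$. In that case,
$$\kappa_0<\max\{4,\,3+2/c\}\le\max\{4,\,2+4/c\}=2/\alpha,$$
so $\beta=2$ is allowed. ∎

**Proof of Corollary 1.** For maps bounded by $B$,
$$|J(G|\mu,\nu)-J(G|\mu',\nu)|\le C\|\mu-\mu'\|_{TV},\qquad J(G|\mu,\nu)-J(G^*|\mu,\nu)\le C\|G-G^*\|_{L^1(\mu)}.$$
By optimality of $\phi'$, the size of the perturbation $(\mu,\nu,G_{\phi'})$ is at most a constant times the argument of $\Omega$ in the statement. Apply (8). ∎

**Proof of Corollary 2.** The first step is the covering argument behind probabilistic embedding theorems such as [15]. Put $\tau=1/(k+1)$. For dyadic $\sigma\le1$, let
$$N_\sigma=\{m\in M:\ \text{some }m'\in M\text{ has }|m-m'|\ge2\sigma^\tau\text{ and }|A(m-m')|\le\sigma\}.$$
Let $A$ be uniform on an arbitrary cube of matrices, and cover $M$ by $\Lambda\sigma^{-d}$ balls of radius $\sigma$. If $m\in N_\sigma$, then some centre $m_i$ satisfies $|m_i-m|\ge\sigma^\tau$ and $|A(m_i-m)|\le C\sigma$. For fixed $m$ and $i$, this has probability at most $C\sigma^{(1-\tau)k}$. Hence
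$$\mathbb E_A\,\nu(N_\sigma)\le C\sigma^{k-d-k\tau}=C\sigma^{c+\tau}.$$
It follows that $\sum_\sigma\sigma^{-\tau}\nu(N_\sigma)<\infty$ for almost every $A$.

Fix a surjective $A$ with this property, so that $\nu(N_\sigma)\le C\sigma^\tau$. A point violating A2 belongs to $N_\sigma$ for all small $\sigma$. Thus A2 holds. Since A3⁺ implies A3, Theorem 1 applies.

Fix $\kappa=\kappa_0+1$ and take $t=\sigma^{\kappa+1}$. Let $T$ be the map from Section A.3. By Lemma 4 and $T_\#\mu=\nu$, outside a set of $\mu$-measure $C(\sigma^\tau+\omega(\sigma))$ we have
$$T(y)\notin N_\sigma,\qquad\operatorname{diam}(AS_t(b))\le\sigma.$$
For such $y$, every $m\in M$ with $Pm\in S_t(b)$ is within $2\sigma^\tau$ of $T(y)$. Lemma 1 then gives $\operatorname{diam}X_t(y)\le C\sigma^\tau$. By (19),
$$\|G-G^*\|^2_{L^2(\mu')}\le C\big(\sigma^\tau+\omega(\sigma)+\eta\,\sigma^{-\kappa-1}\big).$$
For $0<\eta\le1$, choose $\sigma\asymp\eta^{1/(\kappa+2)}$. The remaining cases are immediate. ∎

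**Proof of Proposition 2.** Since $h\le q$, the coupling $(y,x)$ gives $V(\mu',\nu)\le\delta^2$. On an extension of the probability space, couple $m\sim\nu$ optimally with $G(y)$. Then
$$\mathbb E|y-AG(y)|^2+\lambda\,\mathbb E|G(y)-m|\le\delta^2+\varepsilon.$$
Applying A2⁺ to $m$ and $x$ gives
$$|G(y)-x|\le C\big(|G(y)-m|+|AG(y)-y|+|y-Ax|\big).$$
Square this, use $|G(y)-m|^2\le(B+\Lambda)|G(y)-m|$, and take expectations. ∎

### A.5 Optimality: proof of Theorem 3

Let $n_0\in\ker A$ be a unit vector, and let $\Sigma$ be the unit sphere of $H$. In parts 1 and 2, $\mu$ is the law of $y=Ab$, where
$$b=\Gamma p+sp,\qquad(p,s)\text{ uniform on }\Sigma\times[2,3].$$
The inverse map $b\mapsto(p,s)=(\nabla h(b),|b-\Gamma\nabla h(b)|)$ is Lipschitz, so $\mu$ has a bounded density.

For $e\in\Sigma$, put $D_e(b)=h(b-e)+1-h(b)$. This function is nonnegative on $H$ and has a Lipschitz gradient. Hence $|\nabla D_e|^2\le CD_e$, and $\sqrt{D_e}$ is Lipschitz, uniformly in $e$. For $b$ as above, convexity and (9) give
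$$D_e(b)\ge1-\langle p,e\rangle=\tfrac12|p-e|^2,\qquad D_p(b)=0.\tag{20}$$

We use the following form of weak duality. Suppose that $T_\#\mu=\nu$ and that, for some bounded Borel function $\psi$, the point $PT(y)$ minimizes $h(b-\cdot)+\psi$ over $S$ for $\mu$-almost every $y$. Then $T$ is optimal for $V(\mu,\nu)$, and $G_T$ minimizes $J$ by (12).

**Part 1.** Let $\varrho=2^{-(k-1)/d}<\frac12$. Starting from $[0,1]^{k-1}$, repeatedly replace each cube by its $2^{k-1}$ corner cubes of relative side $\varrho$. Generation $j$ consists of $\varrho^{-jd}$ cubes. The centre of each is at distance at least $(\frac12-\varrho)\varrho^j$ from every other centre, of any generation.

Map all the centres into $\Sigma$ by one bi-Lipschitz chart, and call their images $e_i$. Put $\theta_i=c_3\varrho^j$ if $e_i$ has generation $j$. For a small constant $c_3>0$, the caps $\{p\in\Sigma:|p-e_i|<3\theta_i\}$ are pairwise disjoint. The closure $Z$ of $\{e_i\}$ is covered by the images of the cubes of generation $j$, together with $O(\varrho^{-jd})$ earlier centres. Therefore
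$$M=\{0\}\cup(Z+n_0)$$
satisfies A3⁺. It satisfies A2⁺ because $|m-m'|\le\sqrt2\,|Pm-Pm'|$ on $M$.

Write $D_i=D_{e_i}$. By (20), the sets $\{D_i<\frac32\theta_i^2\}$ are pairwise disjoint on the support of the law of $b$. Define $T=e_i+n_0$ on $\{D_i<\theta_i^2\}$, and $T=0$ elsewhere. Let $\nu=T_\#\mu$, whose support is $M$.

Set $\psi(0)=0$, $\psi(e_i)=1-\theta_i^2$, and $\psi=1$ on the rest of $Z$. Since
$$h(b-e_i)+\psi(e_i)-h(b)=D_i(b)-\theta_i^2,$$
and $D_e\ge0$ for all $e$, the duality criterion applies. By Theorem 1, $G^*=G_T$ almost everywhere.

For $\theta_i^2\ge2t$, consider the two layers
$$\{\theta_i^2-t<D_i<\theta_i^2\},\qquad\{\theta_i^2<D_i<\theta_i^2+t\}.$$
On these layers, $T$ equals $e_i+n_0$ and $0$, respectively. Fix $s$, and move $p$ along a great circle starting at $e_i$. The Lipschitz function $\sqrt{D_i}$ starts at zero, and by (20) it crosses both layers before $p$ leaves the cap. Each layer corresponds to an interval of values of $\sqrt{D_i}$ of length at least $t/(C\theta_i)$. So the arc spends length at least $t/(C\theta_i)$ in each layer, at distances comparable to $\theta_i$ from $e_i$. In polar coordinates on $\Sigma$, each layer therefore has mass at least $c_4t\theta_i^{k-3}$, for a constant $c_4>0$.

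In each layer, choose a subset of exactly this mass. For each $i$ with $\theta_i^2\ge2t$, exchange the values of $T$ on the two subsets. The resulting map $T_t$ still pushes $\mu$ to $\nu$. For small $t$, it differs from $T$ on a set of mass
$$2c_4t\sum_{i:\ \theta_i^2\ge2t}\theta_i^{k-3}\ \asymp\ t\sum_{j:\ c_3^2\varrho^{2j}\ge2t}\varrho^{j(c-2)}\ \asymp\ \omega(t).$$

On this set, the value of $h(b-\cdot)+\psi$ increases by at most $t$. The integral of $\psi$ is unchanged, so (12) gives
$$J(G_{T_t}|\mu,\nu)\le V(\mu,\nu)+Ct\,\omega(t).$$
On the same set, the null-space components of $G_{T_t}$ and $G^*$ differ by $\pm n_0$. The maps $G_{T_t}$ are uniformly bounded on $\operatorname{supp}\mu$, and we set them to zero elsewhere. Choose $t$ with $Ct\omega(t)=\varepsilon$, and apply (16).

**Part 2.** For a Borel set $I\subset[2,3]$ of length $\frac12$, define $T_I=p+n_0$ if $s\in I$, and $T_I=0$ otherwise. The measure $\nu=(T_I)_\#\mu$ does not depend on $I$. Its support $\{0\}\cup(\Sigma+n_0)$ satisfies A2⁺. By (20), the duality criterion applies with $\psi(0)=0$ and $\psi=1$ on $\Sigma$. Thus every $G_{T_I}$ is a minimizer, and its null-space component is $\mathbf 1_I(s)\,n_0$.

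For the second example, take $\nu=\frac12(\delta_0+\delta_{n_0})$. All couplings have the same cost, so every map $T=\mathbf 1_I(s)\,n_0$ gives a minimizer $G_T$.

**Part 3.** Choose $v\in H\setminus\{0\}$ with $|Qv|\le\frac12$, and let $\nu=\frac12(\delta_v+\delta_{-v})$. Let $b$ be uniform on a cube centred at zero, with an edge parallel to $Qv$, on which $|Qb|\le\frac12$. Then $h(b\mp v)=q(b\mp v)$ and $z(b,\pm v)=\pm v$. By the duality criterion and Theorem 1, $G^*(y)=\operatorname{sign}\langle Qv,b\rangle\,v$ almost everywhere.

Take the slab of width $t$ on the negative side of the hyperplane $\langle Qv,b\rangle=0$. Translate its mass by a distance $t$ in the direction $Qv$. This gives a measure $\mu'\le2\mu$ with $0<W_1(\mu,\mu')\le Ct^2$.

Let $G$ equal $v$ where $\langle Qv,b\rangle$ exceeds its $\mu'$-median, and $-v$ elsewhere. By the duality criterion, $G$ minimizes $J(\cdot|\mu',\nu)$. Under $\mu'$, it gives mass $\frac12$ to $v$, whereas $G^*$ gives mass at least $\frac12+t/C$ to $v$. Hence
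$$\|G-G^*\|_{L^2(\mu')}^2\ge t/C\ge W_1(\mu,\mu')^{1/2}/C'.\qquad∎$$
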